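\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\Har}{\mathsf H}
\newcommand{\Pot}{\mathsf P}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Harmonic games with unknown weights: a dimension formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\citet{APSV} define a subspace of harmonic games for each choice of a measure
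and a co-measure. We compute the dimension of the union of these subspaces, for
any number of players and any finite strategy sets. The codimension is an
explicit maximum over coalitions. When $n\ge2$ players have $k\ge2$ strategies
each, the union has nonempty interior if and only if $k\le n$ or $(n,k)=(2,3)$.
With three players it has nonempty interior in exactly eighteen formats, up to
the order of the players. We also compute the dimension when the measure is
fixed, and we find the formats in which the analogous union of potential games
has nonempty interior.
\end{abstract}

\maketitle

\section{Introduction}

Harmonic games are the complement of potential games in the decomposition of
\citet{CMOP}, and they serve as a model of conflicting interests among many
players. If there are $N$ strategy profiles, they form a subspace of codimension
$N-1$, so almost every perturbation of the payoffs destroys harmonicity.

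\citet{APSV} replace this subspace by a family of subspaces, in order to
accommodate duplications of strategies and scalings of payoffs. The family has
two parameters. A \emph{measure} $\mu$ weights each player's own strategies, and
a \emph{co-measure} $\gamma$ weights the strategy profiles of her opponents.
Neither is part of the description of a game. An observer who sees only the
payoffs can ask only whether the game is $(\mu,\gamma)$-harmonic for \emph{some}
$(\mu,\gamma)$. We call such a game \emph{harmonizable}.

This property can survive perturbations. In any game close to matching pennies,
the four profitable deviations form a cycle. A co-measure can make the four
gains equal, so the game is harmonizable. For a less evident case, take the
zero-sum game
\begin{equation}\label{eq:example}
\begin{array}{|rr|rr|rr|}
\hline
1&-1&0&0&-1&1\\ \hline
-1&1&2&-2&-1&1\\ \hline
0&0&-2&2&2&-2\\ \hline
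\end{array}\;.
\end{equation}
We will see that it remains harmonizable after every sufficiently small change
of its eighteen payoffs. No $4\times4$ game has this property, and no
$4\times4\times4$ game has it. Yet some $4\times4\times4\times4$ games do.

This leads to the question studied here: how many equality constraints does
harmonicity impose on the payoffs when the weights are unknown?

A first guess is to subtract the number of weights from the number of equations.
The guess is wrong. In $2\times4\times8$ games the weights outnumber the
equations, and two constraints remain. The reason is that every coalition of
players gives rise to a subsystem of equations on which only some of the weights
act. Our main result, Theorem~\ref{th:main}, shows that there is no other
obstruction: the codimension of the harmonizable games is the largest excess of
equations over effective weights among all coalitions, or zero if no excess is
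positive.

Potential games behave differently. For any fixed number of strategies per
player, harmonizability holds on an open set once there are enough players. By
contrast, the games that are $\gamma$-potential for some $\gamma$ have empty
interior as soon as three players have more than two strategies each.

\subsection{Related literature}

For fixed weights, the dimensions of the potential and harmonic subspaces follow
from the decompositions of \citet{CMOP}, \citet{CLZQ} and \citet{APSV}.
\citet{WC} study weights that depend on the opponents' strategies, under the
name of coset weights. They give bases of the subspaces for fixed weights, and a
$2\times2$ game that becomes potential with coset weights but not with constant
ones. We know of no earlier computation of the dimension of the union over the
weights.

\citet{LMPPP} prove that continuous-time regularized learning is Poincar\'e
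recurrent in harmonic games, and \citet{Laz} study convergence rates of
optimistic learning. Both allow an arbitrary measure and take $\gamma\equiv1$.
The former set the co-measure aside because it does not change the preference
structure. Our results show that it can nevertheless turn a null set of games
into a set with nonempty interior. \citet{BS} use the coarser equivalence that
retains only ordinal comparisons, and characterize the generic two-player games
that are equivalent to zero-sum games in that sense.

Our proof uses a classical property of matrices of maximal rank in a linear
space, which goes back to \citet{Fla}. It reduces the question to a variant of
the problem of lifting collinear points to a planar configuration with
prescribed lines; see \citet{Whi} and \citet{CMM}. The latter study the
$3\times4$ grid, which also appears in our two-player case. Varying the measure
adds a term to the lifting equations, and most of our work consists in
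controlling this term.

\subsection{Structure of the paper}

Section~\ref{se:dimension} states the dimension formula.
Section~\ref{se:formats} applies it to specific formats and treats potential
games. The proofs are collected in Appendix~\ref{app:proofs}.

\section{Harmonizable games}\label{se:dimension}

\subsection{Notation and definitions}

There are $n\ge2$ players. Player $i$ has a finite set $S^i$ of $k_i\ge2$
strategies, and $k_1\times\dots\times k_n$ is the \emph{format}. Let
$S=\prod_iS^i$, $S^{-i}=\prod_{j\ne i}S^j$ and $N=|S|$. A \emph{game} is a
vector $g=(g^i)$ of functions $g^i\colon S\to\R$, that is, a point of $\R^{nN}$.

A \emph{measure} is a vector $\mu=(\mu^i)$ of functions
$\mu^i\colon S^i\to(0,\infty)$, and we write $\mu(s)=\prod_i\mu^i(s^i)$. A
\emph{co-measure} is a vector $\gamma=(\gamma^i)$ of functions
$\gamma^i\colon S^{-i}\to(0,\infty)$. The \emph{scaling} $\gamma\cdot g$ is the
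game with payoffs $\gamma^i(s^{-i})g^i(s)$.

\begin{definition}[\citealp{APSV}]
A game $g$ is \emph{$(\mu,\gamma)$-harmonic} if
\begin{equation}\label{eq:harmonic}
\sum_{i}\gamma^i(s^{-i})\sum_{t^i\in S^i}\mu^i(t^i)
\bigl(g^i(s)-g^i(t^i,s^{-i})\bigr)=0\qquad\text{for all }s\in S.
\end{equation}
It is \emph{$\gamma$-potential} if there is $\Psi\colon S\to\R$ such that, for
each $i$, the difference $\gamma^i(s^{-i})g^i(s)-\Psi(s)$ does not depend on
$s^i$.
\end{definition}

\begin{definition}
Let $\Har_\mu$ be the set of games that are $(\mu,\gamma)$-harmonic for some
$\gamma$. Let $\Har=\bigcup_\mu\Har_\mu$ be the set of \emph{harmonizable}
games. Let $\Pot$ be the set of games that are $\gamma$-potential for some
$\gamma$.
\end{definition}

For uniform $\mu$, the set $\Har_\mu$ consists of the scalings of the harmonic
games of \citet{CMOP}. All three sets are semialgebraic, so each has a
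dimension. Such a set has nonempty interior if its codimension in $\R^{nN}$ is
zero, and it is Lebesgue null otherwise \citep{BCR}.

\subsection{The dimension formula}\label{suse:formula}

A \emph{coalition} is a nonempty set $T$ of players. Put
$S^T=\prod_{i\in T}S^i$ and
\[
N_T=\prod_{i\in T}k_i,\qquad
L_T=\sum_{i\in T}\frac{N}{k_i},\qquad
\kappa_T=\sum_{i\in T}\Bigl(\min\Bigl\{k_i,\frac{N_T}{k_i}\Bigr\}-1\Bigr).
\]
For the coalition of all players we write $L$ and $\kappa$. Note that
$\kappa_T=0$ when $T$ is a singleton.

\begin{theorem}\label{th:main}
In every format,
\begin{equation}\label{eq:free}
\codim\Har=\max\Bigl\{0,\ \max_T\,(N_T-L_T-\kappa_T)\Bigr\},
\end{equation}
and, for every measure $\mu$,
\begin{equation}\label{eq:fixed}
\codim\Har_\mu=\max\Bigl\{0,\ \max_T\,(N_T-L_T)\Bigr\}.
\end{equation}
\end{theorem}

To interpret the formula, average \eqref{eq:harmonic} with respect to $\mu$ over
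the strategies of the players outside $T$. Their payoffs disappear, and $N_T-1$
equations remain. The co-measures of the members of $T$ supply $L_T-1$
parameters, up to a common factor. The measures move the equations in at most
$\kappa_T$ further directions. This count gives the lower bounds.

The substance of the theorem is that one of these bounds is attained. We
linearize \eqref{eq:harmonic} in the weights. If the resulting matrix had less
than the expected rank, the grid $S$ would admit a large family of planar
drawings of a special kind. We then show that such a drawing is determined by
too few of its coordinates for so large a family to exist.

\begin{example}
In the format $2\times4\times8$, the coalition of all players gives
$64-56-11=-3$, and no single player gives a positive number. The maximum is
attained at $T=\{2,3\}$, which gives $32-24-6=2$.
\end{example}

\section{Formats with open sets of harmonizable or potential games}
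\label{se:formats}

\subsection{Equal numbers of strategies}

\begin{corollary}\label{co:equal}
If every player has $k$ strategies, then
\begin{align*}
\codim\Har_\mu&=\max\{0,\ k^{n-1}(k-n)\},\\
\codim\Har&=\max\{0,\ k^{n-1}(k-n)-n(k-1)\}.
\end{align*}
Hence $\Har_\mu$ has nonempty interior if and only if $k\le n$, and $\Har$ has
nonempty interior if and only if $k\le n$ or $(n,k)=(2,3)$.
\end{corollary}

\begin{remark}
For $k\le n$ there is therefore a nonempty open set of games each of which has a
scaling that is harmonic in the sense of \citet{CMOP}. A scaling preserves each
player's preferences over her mixed strategies against every pure profile of her
opponents. It need not preserve mixed equilibria. The set $\Har$ is never dense,
because \eqref{eq:harmonic} fails at a strict pure equilibrium.
\end{remark}

\citet{APSV} show that the whole decomposition map determines $(\mu,\gamma)$ up
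to normalization. In the remaining formats of Corollary~\ref{co:equal}, a single
typical harmonizable game leaves only finitely many possibilities.

\begin{corollary}\label{co:identify}
Let every player have $k>n$ strategies, with $(n,k)\ne(2,3)$. Normalize the
weights so that each $\mu^i$ has mass one and the $L$ entries of $\gamma$ sum to
one. Outside a subset of $\Har$ of smaller dimension, a game in $\Har$ is
$(\mu,\gamma)$-harmonic for only finitely many $(\mu,\gamma)$.
\end{corollary}

\subsection{A fixed number of players}

\begin{corollary}\label{co:lists}
For each $n$, the set $\Har$ has nonempty interior in only finitely many
formats. For $n=2$ these are $2\times2$ and $3\times3$. For $n=3$ they are, up
to the order of the players, the following eighteen formats
$p\times q\times r$:
\[
\begin{array}{c|cccccc}
(p,q)&(2,2)&(2,3)&(2,4)&(2,5)&(3,3)&(3,4)\\ \hline
r&2,3,4&3,4,5,6&4,5,6,7&5,6&3,4,5,6&4
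\end{array}
\]
\end{corollary}

\subsection{Potential games}

\begin{proposition}\label{pr:potential}
The set $\Pot$ has nonempty interior if and only if one of the following holds:
\begin{enumerate}
\item[(a)] at most one player has more than two strategies;
\item[(b)] exactly two players have more than two strategies, one of them has
three, and the other has three or four.
\end{enumerate}
\end{proposition}

\appendix

\section{Proofs}\label{app:proofs}

\subsection*{Proofs of Section~\ref{suse:formula}}

We first express each codimension through the rank of a matrix. We then compute
that rank when every player is active, in a sense defined below. Finally we
reduce the general case to this one.

\subsubsection*{Linearization}

An \emph{$i$-line} is a set $S^i\times\{s^{-i}\}$, and $i$ is its
\emph{direction}. There are $L$ lines in all. A \emph{plane} is obtained by
letting two coordinates vary and fixing the others, and a \emph{box} by letting
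three vary. We regard functions on $S^i$ as functions on $S$, and we write
$\langle f,h\rangle=\sum_sf(s)h(s)$.

A \emph{circulation} is a vector $v=(v^i)$ of functions on $S$ such that
$\sum_iv^i=0$ and each $v^i$ sums to zero on every $i$-line. Let $\mathcal C$ be
the space of circulations. For an $i$-line $\ell$, let $v_\ell$ equal $v^i$ on
$\ell$ and zero elsewhere. Let $V^i$ be $v^i$ written as a matrix with rows
indexed by $S^i$ and columns by $S^{-i}$.

Let $\mathcal Z$ be the space of functions that sum to zero on every line. It is
the tensor product of the spaces of zero-sum functions on the sets $S^i$. Any
$v^1,\dots,v^{n-1}\in\mathcal Z$ extend to a circulation.

\begin{lemma}\label{le:circ}
\textup{(a)} A vector $(u^i)$ satisfies $\sum_i\langle u^i,v^i\rangle=0$ for all
$v\in\mathcal C$ if and only if there is a function $\Phi$ such that, for each
$i$, the function $\Phi-u^i$ is constant on every $i$-line.

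\textup{(b)} As $v$ ranges over $\mathcal C$, the matrix $V^i$ ranges over all
matrices with zero row and column sums. Its maximal rank is
$\min\{k_i,N/k_i\}-1$.
\end{lemma}

\begin{proof}
The space $\mathcal C$ is defined as an intersection of two subspaces, and (a)
describes the sum of their annihilators. Apply (a) with $u^j=0$ for $j\ne i$.
Then $\Phi$ depends only on $s^i$. Hence $u^i$ annihilates every $V^i$ exactly
when it is a function of $s^i$ plus a function of $s^{-i}$. This gives (b).
\end{proof}

The mass of $\mu^i$ can be absorbed in $\gamma^i$, so from now on each $\mu^i$
has mass one. Let $\mathcal A$ be the space of pairs $(a,\nu)$, where
$a=(a_\ell)$ assigns a number to each line and $\nu=(\nu^i)$ consists of a
function on each $S^i$. Define linear maps, depending on $(\mu,v)$, by
\[
M^0a=\sum_\ell a_\ell v_\ell,\qquad
(M^1\nu)(s)=\sum_i\mu^i(s^i)\sum_{t^i\in S^i}\nu^i(t^i)v^i(t^i,s^{-i}),
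\]
and $M(a,\nu)=M^0a+M^1\nu$. We write $M_{\mu,v}$ when the dependence matters.

\begin{lemma}\label{le:linear}
We have
\[
\codim\Har=N-1-\max_{\mu,v}\rank M,\qquad
\codim\Har_\mu=N-1-\max_v\rank M^0.
\]
\end{lemma}

\begin{proof}
Given $(\mu,\gamma,g)$, put
\[
v^i(s)=\mu(s)\gamma^i(s^{-i})
\Bigl(g^i(s)-\sum_{t^i}\mu^i(t^i)g^i(t^i,s^{-i})\Bigr),
\qquad F(\mu,\gamma,g)=\sum_iv^i.
\]
Equation \eqref{eq:harmonic} says that $F=0$. For fixed weights, $v^i$ ranges
over all functions that sum to zero on the $i$-lines. Only the constants
annihilate all these functions for all $i$. Hence $g\mapsto F$ is a linear map
onto the space of zero-sum functions on $S$, which has dimension $N-1$. It
follows that $Y=F^{-1}(0)$ is a smooth semialgebraic manifold. Every pair
$(\mu,v)$ with $v\in\mathcal C$ comes from a point of $Y$.

At such a point, vary the weights by $\dot\gamma=a\gamma$ and
$\dot\mu^i=-\nu^i\mu^i$, where $\nu^i$ has $\mu^i$-mean zero. The derivative of
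the factor $\mu(s)$ contributes nothing, since $F=0$. The other terms give
$\dot F=M(a,\nu)$. Adding constants to the $\nu^i$ does not change $M^1\nu$, so
the derivative of $F$ in the weights has the same image as $M$.

A direction $\dot g$ lifts to a tangent vector of $Y$ exactly when
$F(\mu,\gamma,\dot g)$ lies in this image. Thus the differential of the
projection $Y\to\R^{nN}$ has an image of codimension $N-1-\rank M$. The image of
the projection is $\Har$, and the dimension of the image of a smooth
semialgebraic map is its maximal rank. Keeping $\mu$ fixed gives the second
formula.
\end{proof}

Maximal ranks do not change if we allow complex entries, and we now do so. Thus
$\mu$ ranges over the complex affine space $\mathcal M$ defined by
$\sum_{s^i}\mu^i(s^i)=1$ for all $i$. The pairing $\langle\cdot,\cdot\rangle$
remains bilinear. \emph{Generic} means belonging to a suitable nonempty Zariski
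open set.

\begin{lemma}\label{le:M1}
We have $\rank M^1\le\kappa$, with equality for generic $(\mu,v)$.
\end{lemma}

\begin{proof}
Write $M^1\nu=\sum_i\mu^i\otimes w^i$, where $w^i=(V^i)^\top\nu^i$.
Lemma~\ref{le:circ}(b) gives the inequality.

Fix $\mu$, and order the players so that $k_n$ is largest. For $i<n$, choose
$v^i\in\mathcal Z$ with $\rank V^i=k_i-1$. Each of these $w^i$ then sums to zero
in each of its variables. Suppose that
$\sum_{i<n}\mu^i\otimes w^i=\mu^n\otimes w$ for some $w$. Summing over $s^n$
gives $w=0$, and then summing over $s^i$ gives $w^i=0$.

So the first $n-1$ players contribute rank $\sum_{i<n}(k_i-1)$ modulo
$\mu^n\otimes\C^{S^{-n}}$. This remains true for generic $v$, and player $n$
then adds $\rank V^n=\min\{k_n,N/k_n\}-1$. The total is $\kappa$.
\end{proof}

For a function $\Psi$ and an $i$-line $\ell$, put
\begin{equation}\label{eq:mean}
e_\ell=\sum_{s\in\ell}\mu^i(s^i)\Psi(s).
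\end{equation}
Then
\[
\langle\Psi,M_{\mu,v}(a,\nu)\rangle
=\sum_i\ \sum_{\ell\text{ an $i$-line}}
\langle a_\ell\Psi+e_\ell\nu^i,v_\ell\rangle .
\]
By Lemma~\ref{le:circ}(a), this vanishes for all $v\in\mathcal C$ if and only if
there are a function $\Phi$ and numbers $b_\ell$ such that
\begin{equation}\label{eq:lift}
\Phi(s)=b_\ell+a_\ell\Psi(s)+e_\ell\nu^i(s^i)
\quad\text{for every $i$, every $i$-line $\ell$ and every }s\in\ell .
\end{equation}
The function $\Phi$ is then unique up to an additive constant. When $\nu=0$,
equation \eqref{eq:lift} says that $(\Psi,\Phi)$ draws each line $\ell$ in the
plane as a straight line of slope $a_\ell$.

\begin{lemma}\label{le:tangent}
Fix $\mu$ and subspaces $\mathcal F\subset\C^S$ and
$\mathcal A'\subset\mathcal A$. Suppose that $v$ maximizes the rank of the
bilinear form $\langle\Psi,M_{\mu,v}(a,\nu)\rangle$ on
$\mathcal F\times\mathcal A'$. If $\Psi$ and $(a,\nu)$ lie in its left and right
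kernels, then \eqref{eq:lift} has a solution $(\Phi,b)$.
\end{lemma}

\begin{proof}
Take a nonzero minor $\Delta$ of maximal size, and border it with the row $\Psi$
and the column $(a,\nu)$. At $v+\varepsilon v'$, the bordered determinant is
\[
\varepsilon\Delta\,\langle\Psi,M_{\mu,v'}(a,\nu)\rangle+O(\varepsilon^2).
\]
It vanishes identically by maximality. Hence
$\langle\Psi,M_{\mu,v'}(a,\nu)\rangle=0$ for all $v'\in\mathcal C$.
\end{proof}

\subsubsection*{Active players}

Let $K$ be the space of functions that annihilate the image of $M$. It contains
the constants. Let $W$ be the set of triples $(\mu,v,\Psi)$ such that
$M_{\mu,v}$ has maximal rank and $\Psi\in K$. It is a vector bundle over an open
subset of $\mathcal M\times\mathcal C$, so it is irreducible. It is invariant
under \emph{relabelings}, that is, permutations of the strategies of each
player.

Call player $i$ \emph{active for $M$} if $\Psi(s)-\Psi(t)$ is not identically
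zero on $W$ for some two distinct profiles $s,t$ on a common $i$-line. By
invariance, this then holds for all such pairs. Hence, for generic $(\mu,v)$,
every element of $K$ depends only on the strategies of the active players, and
some element of $K$ is injective on every line of every active player.

Define $K^0$ and activity for $M^0$ in the same way. Since $K\subset K^0$, a
player who is active for $M$ is active for $M^0$. An active player has at least
three strategies. Indeed, a generic $v_\ell$ is nonzero, and on a line with two
points the equation $\langle\Psi,v_\ell\rangle=0$ then makes $\Psi$ constant.

\begin{proposition}\label{pr:fixed}
If all players are active for $M^0$, then its generic rank is $L-1$, and $L<N$.
\end{proposition}

\begin{proof}
Take $v$ generic and $a\in\ker M^0$. For every $\Psi\in K^0$,
Lemma~\ref{le:tangent} gives a function $\Phi$ such that $\Phi-a_\ell\Psi$ is
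constant on each line $\ell$. This $\Phi$ is again in $K^0$. By iterating and
taking linear combinations we obtain, for every polynomial $P$, a function
$\Phi$ such that $\Phi-P(a_\ell)\Psi$ is constant on each $\ell$.

Choose $\Psi$ injective on all lines. Fix a number $c$, and color $\ell$ black
if $a_\ell=c$ and white otherwise. Choose $P$ so that $P(a_\ell)$ is $1$ on
black lines and $0$ on white lines. Then $\Phi$ is constant on white lines and
injective on black lines, and the reverse holds for $\Psi-\Phi$.

Consider a plane with directions $i$ and $j$. It contains at least three
$i$-lines, so two of them have the same color, say white. If some $j$-line of
the plane is white, then $\Phi$ is constant on the union of these three lines.
Every $j$-line of the plane meets this union at least twice, so it is white too.
Thus all $j$-lines of the plane have the same color.

Since $c$ and the plane were arbitrary, $a_\ell$ depends only on the direction
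of $\ell$. Write $a_i$ for its value in direction $i$. Then
$\sum_{i<n}(a_i-a_n)v^i=0$. The functions $v^1,\dots,v^{n-1}$ are generically
independent, because $\dim\mathcal Z\ge2^n$. Hence $a$ is constant. Conversely,
constant vectors lie in $\ker M^0$. So the rank is $L-1$, and
$N-L+1=\dim K^0\ge2$.
\end{proof}

\begin{proposition}\label{pr:free}
If all players are active for $M$, then its generic rank is $L-1+\kappa$.
\end{proposition}

The rank is always at most $L-1+\kappa$. By Lemma~\ref{le:M1}, equality holds
if, for generic $(\mu,v)$,
\begin{equation}\label{eq:goal}
a\text{ is constant for every }(a,\nu)\in\ker M.
\end{equation}
We treat $n=2$ and $n\ge3$ separately.

\subsubsection*{Two players}

For a matrix $A=(A_{st})$, let $D(A)$ be the space of pairs of vectors $(x,y)$
such that $(x_t-y_s)A_{st}=u_s+u'_t$ for some vectors $u,u'$. It contains the
pairs whose entries are all equal. Its dimension is upper semicontinuous in $A$.

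\begin{lemma}\label{le:matrices}
The matrices
\[
A_3=\begin{pmatrix}1&0&-1\\-1&2&-1\\0&-2&2\end{pmatrix},\qquad
A_4=\begin{pmatrix}1&-1&0&0\\-1&1&1&-1\\0&0&-1&1\end{pmatrix}
\]
have zero row and column sums. Moreover, $\dim D(A_3)=2$ and $\dim D(A_4)=1$.
\end{lemma}

\begin{proof}
For a nonconstant column $h$, the condition says that $(y_sh_s+u_s)_s$ lies in
the span of $h$ and $(1,1,1)$. This is one equation in $(y,u)\in\C^6$, and when
it holds the corresponding $x_t$ and $u'_t$ are determined. For the columns
$c(1,-1,0)$, $c(0,1,-1)$ and $(-1,-1,2)$, the equations are respectively
\begin{gather*}
c(y_1-y_2)+u_1+u_2-2u_3=0,\qquad c(y_2-y_3)-2u_1+u_2+u_3=0,\\
y_2-y_1+u_1-u_2=0.
\end{gather*}
The three equations for $A_3$ are independent, and so are the four for $A_4$.
Since $(x,y)$ determines $u$ up to a constant, the dimensions are $6-3-1$ and
$6-4-1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:free} for $n=2$]
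Assume $3\le k_1\le k_2$, and put $A_{st}=v^1(s,t)/\mu(s,t)$. Let $x_t$ and
$y_s$ be the values of $a$ on column $t$ and row $s$. Since $v^2=-v^1$, dividing
$M(a,\nu)=0$ by $\mu(s,t)$ shows that $(x,y)\in D(A)$.

Suppose that $k_2\ge4$. With $\mu$ uniform, we may take for $A$ the matrix $A_4$
placed in any three rows and four columns and padded with zeros. By
semicontinuity, for generic $(\mu,v)$ every $3\times4$ submatrix of $A$ has
$\dim D=1$. This gives \eqref{eq:goal}.

Suppose that $k_1=k_2=3$, and take $\mu$ uniform and $A=A_3$. If $M^1\nu=0$,
summing over either coordinate gives $(V^i)^\top\nu^i=0$. Since $A_3$ has rank
two, both $\nu^i$ are constant. Hence $\dim\ker M\le\dim D(A_3)+2=4$ and
$\rank M\ge12-4=N-1$. So no player is active, and this case does not arise.
\end{proof}

The last computation also shows that the projection in the proof of
Lemma~\ref{le:linear} is a submersion at the game $(A_3,-A_3)$ with uniform
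weights. Thus the game \eqref{eq:example} is an interior point of $\Har$.

\subsubsection*{Three or more players}

Assume that $n\ge3$ and that all players are active for $M$. Here $\dim K$
denotes the generic dimension of $K$.

Let $Q$ be the closure of the image of $W$ under
$(\mu,v,\Psi)\mapsto(\mu,\Psi)$. Each point of $Q$ defines a bilinear form
$\langle\Psi,M_{\mu,v}(a,\nu)\rangle$ on $\mathcal C\times\mathcal A$. Let
$\rho$ be the maximal rank of these forms, and let $Q^\circ$ be the open subset
of $Q$ where it is attained.

Let $I$ be the set of solutions $(\mu,\Psi,a,\nu,\Phi,b)$ of \eqref{eq:lift}
with $(\mu,\Psi)\in Q^\circ$. It is a vector bundle over $Q^\circ$ with fibers
of dimension $\dim\mathcal A-\rho+1$. In particular it is irreducible. Let $\F$
be its field of rational functions. We regard the coordinates of $I$, and the
$e_\ell$, as elements of $\F$.

Let $\F_0=\C(\mu,\nu)$, and let $\tau$ be the transcendence degree of $\F$ over
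$\F_0$. We bound $\tau$ from below and from above.

\begin{lemma}\label{le:lower}
We have $\tau\ge\dim K+L+1$.
\end{lemma}

\begin{proof}
We have $\dim W=\dim\mathcal M+\dim\mathcal C+\dim K$. The fiber of $W$ over a
point of $Q^\circ$ lies in the left kernel of a form of rank $\rho$, so its
dimension is at most $\dim\mathcal C-\rho$. Therefore
$\dim Q\ge\dim\mathcal M+\dim K+\rho$, and
\[
\dim I\ge\dim\mathcal M+\dim K+\dim\mathcal A+1.
\]
Now $\dim\mathcal A=L+\sum_ik_i$, and $\F_0$ has transcendence degree at most
$\dim\mathcal M+\sum_ik_i$ over $\C$.
\end{proof}

In $\F$, the entries of $\mu$ are nonzero and $\Psi$ is injective on every line.
Hence \eqref{eq:lift} at two points of $\ell$ determines $a_\ell$ and $b_\ell$.
So the values of $\Psi$ and $\Phi$ generate $\F$ over $\F_0$. For $X\subset S$
and a field $\F_0\subset\E\subset\F$, let $\tau(X\mid\E)$ be the transcendence
degree over $\E$ of the values of $\Psi$ and $\Phi$ on $X$. Write
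$\tau(X)=\tau(X\mid\F_0)$.

Relabelings preserve $I$, so they act by automorphisms of $\F$ that preserve
$\F_0$. It follows that each $\nu^i$ is either constant or injective. Write
$i\sim j$ if $a_\ell=a_{\ell'}$ for the $i$-line $\ell$ and the $j$-line $\ell'$
through some profile. This then holds at every profile, so $\sim$ is an
equivalence relation on the players.

\begin{lemma}\label{le:line}
Let $X$ be a line or a plane. Suppose that $\Phi(s)=f_s(\Psi(s))$ for $s\in X$,
where the $f_s$ are polynomials over $\E$. Suppose also that either all $f_s$
have degree two, or each $f_s$ is affine with a slope different from $a_\ell$
for every line $\ell\subset X$ through $s$.

\textup{(a)} If $X$ is a line, then $\tau(X\mid\E)\le2$.

\textup{(b)} If $X$ is a plane and $\E$ is invariant under relabelings in the
two directions of $X$, then $\tau(X\mid\E)\le4$.
\end{lemma}

\begin{proof}
(a) Let $X$ be an $i$-line, and let $a,b,e$ be its coefficients in
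\eqref{eq:lift}. Each $\Psi(s)$ is a root of the nonconstant polynomial
\begin{equation}\label{eq:root}
f_s(\xi)-a\xi-b-e\nu^i(s^i)
\end{equation}
in $\xi$. It therefore suffices to show that $a,b,e$ are algebraically dependent
over $\E$. Suppose that they are independent.

In the affine case, write $f_s(\xi)=c_s\xi+d_s$. Equation \eqref{eq:mean}
becomes
\[
e=\sum_{s\in X}\mu^i(s^i)\,\frac{b+e\nu^i(s^i)-d_s}{c_s-a}.
\]
Comparing coefficients of $b$ gives $\sum_s\mu^i(s^i)/(c_s-a)=0$. But this
rational function of $a$ has leading term $-1/a$ at infinity, because $\mu^i$
has mass one. This is a contradiction.

In the quadratic case, \eqref{eq:root} has degree one in $b$ with coefficient
$-1$. By Gauss's lemma it is irreducible over $\E(a,b,e)$. Consider the
normalized trace to $\E(a,b,e)$, that is, the field trace divided by the degree
of the extension. It sends $\Psi(s)$ to the average of the two roots of
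\eqref{eq:root}, which lies in $\E[a]$. Applying it to \eqref{eq:mean} gives
$e\in\E[a]$, again a contradiction.

(b) By (a), on each line of $X$ all values of $\Psi$ are algebraic over the
field generated by $\E$ and some two of them. Since $\E$ is invariant, any two
will do. So all values on $X$ are algebraic over the field generated by $\E$ and
the four values on a $2\times2$ subgrid.
\end{proof}

\begin{lemma}\label{le:box}
Let $X$ be a box whose three directions are not all equivalent. Let its sides be
$3\le p\le q\le r$, with $r\ge4$. If $(p,q,r)=(3,3,4)$, then $\tau(X)\le34$.
Otherwise,
\begin{equation}\label{eq:box}
\tau(X)\le pqr-(p+q+r-5).
\end{equation}
\end{lemma}

\begin{proof}
First let $\Pi$ be a plane with directions $i\not\sim j$. Adjoin
$a_\ell,b_\ell,e_\ell$ for its $k_j$ lines in direction $i$. By
Lemma~\ref{le:line}(a), each of its $k_i$ lines in direction $j$ then adds at
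most two to the transcendence degree. The last of these lines adds nothing, by
\eqref{eq:mean}. Hence
\begin{equation}\label{eq:plane}
\tau(\Pi)\le3k_j+2k_i-2.
\end{equation}

\emph{Case 1: the directions are pairwise inequivalent and $p=3$.}
Let $i$ be a direction of $X$ with three strategies. Cut $X$ into three planes
transversal to it. Let $\E$ be generated over $\F_0$ by the values of $\Psi$ and
$\Phi$ on the first two planes.

Number the points of an $i$-line $\ell\subset X$ accordingly, and write
$\nu_1,\nu_2,\nu_3$ for the values of $\nu^i$. Then
\[
a_\ell=\frac{\Phi_1-\Phi_2-e_\ell(\nu_1-\nu_2)}{\Psi_1-\Psi_2},\qquad
\Phi_3=\Phi_1+a_\ell(\Psi_3-\Psi_1)+e_\ell(\nu_3-\nu_1).
\]
By \eqref{eq:mean}, $e_\ell$ is a polynomial of degree one in $\Psi_3$ over
$\E$. If $\nu^i$ is injective, these formulas express $\Phi_3$ as a polynomial
of degree two in $\Psi_3$. If $\nu^i$ is constant, they express it as an affine
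function with slope $a_\ell\in\E$. Lemma~\ref{le:line}(b) therefore applies to
the third plane. Together with \eqref{eq:plane}, it gives
\[
\tau(X)\le2(3q+2r-2)+4=6q+4r.
\]
This equals $34$ at $(q,r)=(3,4)$. The right side of \eqref{eq:box} exceeds it
by $3qr-7q-5r+2$. This difference is positive at $(3,5)$ and at $(4,4)$, and it
increases in both variables.

\emph{Case 2: the directions are pairwise inequivalent and $p\ge4$.}
Cut $X$ into $r$ planes of size $p\times q$. Let $\E$ be generated over $\F_0$
by the values on the first two planes and by the $e_\ell$ of the $pq$
transversal lines. Then $\E$ contains $a_\ell$ and $b_\ell$ for these lines. By
Lemma~\ref{le:line}(b), each further plane adds at most four. The last plane
adds nothing, by \eqref{eq:mean}. Thus
\[
\tau(X)\le2(3p+2q-2)+pq+4(r-3).
\]
The right side of \eqref{eq:box} exceeds this by $pqr-pq-7p-5q-5r+21$. This
difference equals $1$ at $(4,4,4)$ and increases in each variable from there.

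\emph{Case 3: exactly two directions $i,j$ are equivalent.}
Put $x=k_i$ and $y=k_j$, and let $z$ be the third side. In each of the $z$
planes with directions $i,j$, all lines have the same coefficient $a$. By
\eqref{eq:lift}, the restriction of $\Phi-a\Psi$ to the plane lies in
\[
\operatorname{span}_\F(1,\nu^i)\otimes\operatorname{span}_\F(1,\nu^j).
\]
For each plane, adjoin $a$ and the coefficients of this restriction in a basis
chosen from $1,\nu^i,\nu^j,\nu^i\nu^j$. Lemma~\ref{le:line}(a) then applies to
each of the $xy$ transversal lines.

If $\nu^i$ or $\nu^j$ is constant, we have adjoined at most three elements per
plane, so $\tau(X)\le3z+2xy$. This equals $33$ at $(x,y,z)=(3,4,3)$. The right
side of \eqref{eq:box} exceeds it by $xy(z-2)-x-y-4z+5$. This difference is
symmetric in $x,y$ and increasing in each variable. It is nonnegative at
$(3,5,3)$, $(4,4,3)$ and $(3,3,4)$.

If neither is constant, we have adjoined five elements per plane. They determine
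$e_\ell$ for every line $\ell$ within the planes. By \eqref{eq:mean}, the values
on $(x-1)(y-1)$ transversal lines then determine all the others. So
$\tau(X)\le5z+2(x-1)(y-1)$. The right side of \eqref{eq:box} exceeds this by
$xy(z-2)+x+y-6z+3$, which vanishes at $(3,3,3)$ and increases in each variable.

Finally, the right side of \eqref{eq:box} equals $31$ for the sides $3,3,4$, so
the bound $34$ holds for these sides in every case.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:free} for $n\ge3$]
Suppose that all players are equivalent. Then all the $a_\ell$ coincide on $I$.
For generic $(\mu,v)$, there is $\Psi\in K$ with $(\mu,\Psi)\in Q^\circ$. By
Lemma~\ref{le:tangent}, every $(a,\nu)\in\ker M$ extends to a point of $I$ over
$(\mu,\Psi)$. Hence \eqref{eq:goal} holds.

Otherwise, choose three players, including one with the largest number of
strategies and one not equivalent to her. Let $p\le q\le r$ be their numbers of
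strategies. Proposition~\ref{pr:fixed} gives $\sum_i1/k_i=L/N<1$, so $r>n\ge3$.
If $(p,q,r)=(3,3,4)$, then $n=3$ and $L=33$. Lemmas~\ref{le:lower} and
\ref{le:box} would give $36\le\tau\le34$, so this case does not arise.

Thus \eqref{eq:box} holds for each of the $m=N/(pqr)$ boxes in these three
directions. The boxes partition $S$. Also, $m-1$ is at least the sum of $k_i-1$
over the other players. Therefore
\begin{align*}
\tau&\le N-m(p+q+r-5)\le N-(p+q+r-5)-(m-1)\\
&\le N+2-\sum_i(k_i-1)\le N+2-\kappa.
\end{align*}
Lemma~\ref{le:lower} now gives $\rank M=N-\dim K\ge L-1+\kappa$.
\end{proof}

\subsubsection*{Reduction to the active players}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $(\mu,v)$ generic. By Lemma~\ref{le:linear}, $\codim\Har=\dim K-1$.

For a coalition $T$, let $\pi\colon\C^S\to\C^{S^T}$ sum over the strategies of
the other players. Let $\mathcal A_T\subset\mathcal A$ consist of the pairs
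$(a,\nu)$ that vanish in all directions outside $T$. Let $M_T$ be the
restriction of $\pi M$ to $\mathcal A_T$.

The maps $M_T$ and $\pi M$ have the same image. Indeed, let $j\notin T$. Then
$\pi v_\ell=0$ for every $j$-line $\ell$. The contribution of $\nu^j$ is
\[
\pi(\nu^jv^j)=-\sum_{i\ne j}\pi(\nu^jv^i),
\]
which is a combination of the $\pi v_\ell$ because $\nu^j$ is constant on
$i$-lines. Hence the space $K_T$ of elements of $K$ that depend only on the
strategies of $T$ satisfies
\begin{equation}\label{eq:KT}
\dim K_T=N_T-\rank M_T.
\end{equation}

The vector $\bar v=(\pi v^i)_{i\in T}$ is a circulation on $S^T$, and it is zero
if $|T|=1$. In particular, the $L_T$ columns $\pi v_\ell$ of $M_T$ sum to zero.
The $\nu$-part of $M_T$ is the map $M^1$ of the format $S^T$ at $\bar v$, so its
rank is at most $\kappa_T$. Thus
\begin{equation}\label{eq:rankT}
\rank M_T\le L_T-1+\kappa_T.
\end{equation}
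Together with \eqref{eq:KT}, this gives $\codim\Har\ge N_T-L_T-\kappa_T$ for
every $T$.

If $\dim K=1$, we are done. Otherwise, let $T$ be the set of players who are
active for $M$. It is nonempty and $K=K_T$, so it suffices to prove equality in
\eqref{eq:rankT}.

If $T=\{i\}$, then $\rank M_T=\rank V^i=\min\{k_i,L_T\}-1$. Since $\dim K\ge2$,
equation \eqref{eq:KT} forces $L_T<k_i$, and equality follows.

Let $|T|\ge2$. Choose $\Psi\in K$ injective on all lines with directions in $T$,
and let $(a,\nu)\in\ker M_T$. Apply Lemma~\ref{le:tangent} with
$\mathcal A'=\mathcal A_T$ and with $\mathcal F$ the space of functions of the
strategies of $T$. The resulting $\Phi$ is constant on lines with directions
outside $T$, so it also lies in $\mathcal F$. Let $\ell,\ell'$ be lines with a
direction in $T$ and the same projection to $S^T$. Then $e_\ell=e_{\ell'}$, and
\eqref{eq:lift} shows that $(a_\ell-a_{\ell'})\Psi$ is constant on $\ell$. Hence
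$a_\ell=a_{\ell'}$.

The restriction of $M_T$ to the pairs satisfying all these equalities is the map
$\bar M$ of the format $S^T$ at $((\mu^i)_{i\in T},\bar v)$. We have shown that
$M_T$ and $\bar M$ have the same kernel. So, if $S^T$ has $\bar L$ lines,
\[
\rank M_T=\rank\bar M+L_T-\bar L.
\]
The map $v\mapsto\bar v$ is onto, since a circulation on $S^T$ can be placed on
one copy of $S^T$ in $S$ and extended by zero. So the point
$((\mu^i)_{i\in T},\bar v)$ is generic. The function $\Psi$ annihilates the
image of $\bar M$, so all players of $T$ are active for $\bar M$.
Proposition~\ref{pr:free} gives $\rank\bar M=\bar L-1+\kappa_T$. This proves
equality in \eqref{eq:rankT}, and hence \eqref{eq:free}.

For \eqref{eq:fixed}, repeat the argument with $M^0$ and $K^0$. The variables
$\nu$ and the terms $\kappa_T$ are absent, and Proposition~\ref{pr:fixed}
replaces Proposition~\ref{pr:free}.
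\end{proof}

\subsection*{Proofs of Section~\ref{se:formats}}

\begin{proof}[Proof of Corollary~\ref{co:equal}]
A proper coalition has $N_T\le k^{n-1}\le L_T$. So only the coalition of all
players matters, which gives the formulas. If $k>n\ge3$, then
$k^{n-1}(k-n)\ge k^2>n(k-1)$. If $n=2$, the expression for $\Har$ is
$(k-2)^2-2$, which is positive exactly when $k\ge4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:identify}]
The normalized triples $(\mu,\gamma,g)$ that satisfy \eqref{eq:harmonic} form a
semialgebraic set of dimension $n(k-1)+(L-1)+nN-(N-1)$. By
Corollary~\ref{co:equal}, this equals $\dim\Har$. An infinite fiber of the
projection onto $\Har$ has positive dimension. So the games with infinite fibers
form a set of dimension less than $\dim\Har$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:lists}]
Let $k_1\le\dots\le k_n$ and $T=\{j,\dots,n\}$. Since
$\kappa_T\le\sum_{i\in T}N_T/k_i$, the inequality $N_T\le L_T+\kappa_T$ implies
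$k_j\le n(1+k_1\cdots k_{j-1})$. This bounds $k_1,\dots,k_n$ in turn.

For $n=2$, the singletons force $k_1=k_2$, and Corollary~\ref{co:equal} applies.

For $n=3$ and $p\le q\le r$, the inequality $N_T\le L_T$ is automatic unless $T$
is $\{3\}$, $\{2,3\}$ or $\{1,2,3\}$. The conditions for these three coalitions
are jointly equivalent to
\[
r\le pq,\qquad qr\le p(q+r)+2(q-1),\qquad pqr\le pq+qr+rp+p+q+r-3.
\]
If $p=2$, the first two read $r\le2q$ and $(q-2)r\le4q-2$. They give the first
four columns of the table, all of which satisfy the third. If $p=3$, the third
reads $(q-2)(r-2)\le4$. It gives the last two columns, which satisfy the first
two. If $p\ge4$, the right side of the third is less than $(3/4+3/16)pqr$, so it
fails.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:potential}]
Work modulo the games in which no player's payoff depends on her own strategy.
The quotient has dimension $nN-L$, and $\Pot$ corresponds to the image of
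$(\Psi,\gamma)\mapsto(\Psi/\gamma^i)_i$. The maximal rank of this map is
attained at some injective $\Psi$.

Write $\dot\Psi=\Phi$ and $\dot\gamma=a\gamma$. The kernel of the differential
consists of the pairs for which $\Phi-a_\ell\Psi$ is constant on each line
$\ell$. Eliminating $a$ leaves $k_i-2$ independent linear equations in $\Phi$
for each $i$-line, or $nN-2L$ equations in all. The rank of the differential is
$L$ plus the rank of this system. Hence $\Pot$ has nonempty interior exactly
when the whole system is independent for generic $\Psi$.

Players with two strategies contribute no equations, and the system splits
according to their strategies. So we may disregard them. If at most one player
remains, the lines are disjoint and the system is independent.

If at least two players remain, the solutions include $1$ and $\Psi$, so
independence requires $nN-2L\le N-2$ in the remaining format. With three or more
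players this fails, since $nN-2L\ge nN/3\ge N$. With two players it says that
$(k_1-2)(k_2-2)\le2$, which leaves $3\times3$ and $3\times4$. In these formats
the solution space has dimension $\dim D(\Psi)+1$. By Lemma~\ref{le:matrices}
and semicontinuity, this is generically at most $3=9-6$ and $2=12-10$,
respectively. So the six equations in the first format and the ten in the second
are independent.
\end{proof}

\section{List of symbols}

\noindent
\begin{tabular}{p{.16\textwidth}p{.77\textwidth}}
$\mathcal A$ & space of variations $(a,\nu)$ of the weights\\
$\mathcal C$ & space of circulations\\
$e_\ell$ & mean of $\Psi$ on the line $\ell$, see \eqref{eq:mean}\\
$\Har$, $\Har_\mu$ & harmonizable games, with free or fixed measure\\
$K$, $K^0$ & annihilators of the images of $M$ and $M^0$\\
$L_T$ & number of lines with directions in $T$\\
$M$, $M^0$, $M^1$ & linearizations in both weights, in $\gamma$, and in $\mu$\\
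$N_T$ & number of joint strategies of $T$\\
$\Pot$ & games that are $\gamma$-potential for some $\gamma$\\
$\kappa_T$ & generic rank of $M^1$ in the format $S^T$\\
$\tau$ & transcendence degree of $\F$ over $\F_0$
\end{tabular}

\end{document}
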